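\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Sharp Recovery Thresholds of Finite Geometry Measurement Matrices over Prime Fields for Finely Quantized Random Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary measurement matrices formed by parallel line bundles of the Euclidean plane $EG(2,q)$ are studied. We analyze their average-case performance under Gaussian noise, for signals with $n=q^2$ independent integer entries bounded by $B$ and with no limit on decoding time. Let $\nu=\min\{q,\SNR\}$. For prime $q$ and every choice of bundles, $(2+o(1))\,n\log(B\log q)/\log\nu$ measurements give exact recovery with high probability, whenever this number is below $n$. For uniform signals with $\log B/\log\log q\to\infty$ the bound is sharp, and if also $\SNR\le q$, no real matrix with the same energy per row is asymptotically better. Suppose next that the entries are i.i.d.\ and symmetric, that they are nonzero with a fixed probability $\varepsilon<1$, that each nonzero value has vanishing probability, and that $\log(B\log q)=o(\log\nu)$. Then $n$ can be replaced by $\varepsilon n/(1-\varepsilon)$, at the cost of $o(n)$ wrong entries. The prime field is essential: for $q=2^s$ and $\log B/\sqrt{\log q}\to\infty$, uniform signals need $(1-o(1))n$ measurements even without noise. The proofs use the symmetry of the plane to bound the determinants of all sublattices, and then apply the reverse Minkowski theorem.
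\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{ompressed} sensing \cite{crt,donoho} asks how few linear measurements determine a structured signal. A vector $x\in\R^n$ with $k$ nonzero entries is observed as
\begin{equation}\label{eq:model}
y=Ax+e,
\end{equation}
where $A$ is an $m\times n$ \emph{measurement matrix} and $e$ is noise. A \emph{for-all} guarantee covers every signal in a class, and a \emph{for-each} guarantee covers a random signal with high probability. Random matrices are well understood in both senses. A central goal is to show that simple deterministic matrices do equally well.

Xia, Liu, Jiang and Zheng \cite{xia} proposed binary matrices from finite geometry for this purpose; see also \cite{lige}. Their basic example is the incidence matrix $H=H(\gamma,q,q)$ between the $m=\gamma q$ lines of $\gamma\le q$ parallel bundles and the $n=q^2$ points of $EG(2,q)$. They measured its \emph{ideal} performance, meaning performance under unrestricted decoding, by the spark, and showed that every signal with $k<\gamma$ is determined. The same range holds for $\ell_1$-minimization \cite{xia,lv}. In their experiments, however, $H$ kept up with Gaussian matrices for $k$ proportional to $m$, including noisy experiments with sparse $\pm1$ signals. Spark cannot account for this. The difference of two lines in an unused bundle is a null vector, so no for-all guarantee reaches $k=q$.

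For-each results go further for convex decoders. The Gaussian phase transition of $\ell_1$-minimization has been observed for many deterministic matrices \cite{mjgd,lv}, and universality has been proved under structural conditions on the matrix \cite{dsl,proj}. These results concern particular algorithms. They do not tell us whether $H$ retains as much \emph{information} about the signal as a Gaussian matrix does.

The distinction matters for quantized signals, where one measurement can carry many entries and $m=o(k)$ is possible. Without noise this is classical for random and specially designed weighing matrices \cite{er,lind}; see also \cite{wv}. The earlier work closest to ours is that of Haghighatshoar, Abbe and Telatar \cite{hat}. They showed that $o(n)$ rows of a Hadamard matrix, selected according to the signal distribution, retain almost all the entropy of an i.i.d.\ discrete signal. Their theorem gives no rate and does not treat noise. Arithmetic and lattice methods for integer signals appear in \cite{fns,levi}. To our knowledge, no recovery guarantee with $m=o(k)$ was known for $H$.

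Throughout, $x$ has integer entries with $|x_i|\le B$, where $B\ge1$ is an integer. The noise is independent of $x$ and has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries, with $\sigma=0$ allowed. Put
\begin{equation}\label{eq:par}
\delta=\frac{\gamma}{q+1},\qquad \SNR=\frac{qB^2}{\sigma^2},\qquad \nu=\min\{q,\SNR\},
\end{equation}
and assume $\nu>1$. Note that $m/n=(1+1/q)\delta$. Logarithms are natural unless a base is shown, and limits are taken as $q\to\infty$. The paper makes three contributions, each valid for \emph{every} choice of the $\gamma$ bundles.
\begin{itemize}
\item \emph{A sharp threshold over prime fields.} If $q$ is prime and the entries are independent with known means, then
\[
m\ge(2+o(1))\frac{n\log(B\log q)}{\log\nu}
\]
gives exact recovery with high probability (Theorem~\ref{th:dense}). For uniform signals with $\log B/\log\log q\to\infty$ this is the true threshold. If moreover $\SNR\le q$, it meets the capacity bound for all real matrices with the same energy per row, Gaussian matrices included (Corollary~\ref{cor:sharp}).
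\item \emph{A bound proportional to the sparsity.} Let $q$ be prime and let the support be random and unknown, with fixed density $\varepsilon<1$ and $k=\varepsilon n$. Let the amplitudes be uniform, with $\log B/\log\log q\to\infty$ and $\log B=o(\log\nu)$. Then the least $m$ for which $H$ allows recovery of all but $o(n)$ entries satisfies
\[
(2-o(1))\frac{k\log B}{\log\nu}\le m\le\frac{2+o(1)}{1-\varepsilon}\cdot\frac{k\log B}{\log\nu}
\]
(Theorem~\ref{th:sparse} and Corollary~\ref{cor:sharp}). The two sides agree as $\varepsilon\to0$.
\item \emph{Failure in characteristic two.} The coherence and the singular values of $H$ are given by the same formulas for all $q$, but the threshold is not. For $q=2^s$, the case used in most experiments of \cite{xia}, uniform signals with $\log B/\sqrt{\log q}\to\infty$ need $\delta\to1$ (Theorem~\ref{th:arith}).
\end{itemize}

The spark bounds the support of a single null vector. We bound instead the determinant of every lattice of near-null integer vectors. The reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{rsd} converts this into an error probability. We use the canonical sublattices of Stuhler and Grayson \cite{stuhler,grayson}, together with the known principle that they inherit the symmetries of the lattice; see, e.g., \cite{cn}. For sparse signals we use sharp thresholds of symmetric monotone events \cite{tal,fk} and a chain rule for extrinsic entropies. That combination is inspired by the proof that Reed--Muller codes achieve erasure capacity \cite{kkmpsu}.

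Section~\ref{sec:lat} introduces the lattices of $H$ and bounds their determinants. Section~\ref{sec:rec} proves the recovery theorems, and Section~\ref{sec:conv} proves the lower bounds. Section~\ref{sec:concl} discusses what remains open.

\section{Lattices from Finite Geometry Measurement Matrices}\label{sec:lat}

\subsection{Parallel Structure of the Euclidean Plane}
Let $G=\F_q^2$ be the set of points, with origin $o$, and identify $\R^n$ with the real functions on $G$. There are $q+1$ parallel bundles. Let $\cA$ be the set of $\gamma$ bundles used in $H$, where $1\le\gamma\le q$.

Write $V_0$ for the space of constant functions. For a bundle $a$, write $V_a$ for the functions of sum zero that are constant on each line of $a$. Then $\dim V_a=q-1$. Lines of different bundles meet in one point, so $\R^n$ is the orthogonal sum of $V_0$ and all the $V_a$. For a set $C$ of bundles put $V_C=\bigoplus_{a\in C}V_a$. Summing over lines shows that $H^TH$ acts as
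\begin{equation}\label{eq:spec}
\gamma q\ \text{ on }V_0,\qquad q\ \text{ on }V_a\ (a\in\cA),\qquad 0\ \text{ on }V_a\ (a\notin\cA).
\end{equation}
In particular $\rk H=\gamma(q-1)+1$. Translations of $G$, and dilations $z\mapsto cz$ with $c\in\F_q^*$, permute the lines within each bundle. For $1\le\nu\le q$ they therefore preserve the Euclidean norm
\begin{equation}\label{eq:norm}
\|\lambda\|_\nu^2=\|\lambda\|^2+\frac{\nu}{q}\|H\lambda\|^2 .
\end{equation}

\subsection{Canonical Sublattices}
The determinant of a lattice is its covolume in its own span; the zero lattice has determinant $1$. We write $\det$ for the standard norm and $\det_\nu$ for (\ref{eq:norm}). A sublattice $M\subseteq L$ is \emph{primitive} if $M=L\cap\spn M$. In that case $L/M$ is identified with the projection of $L$ orthogonal to $M$, and $\det L=\det M\cdot\det(L/M)$. Every sublattice of $\Z^n$ has $\det\ge1$, and $\det(\Z^n\cap V)=\det(\Z^n\cap V^\perp)$ for every rational subspace $V$. In any Euclidean norm, two sublattices satisfy \cite{stuhler,grayson}
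\begin{equation}\label{eq:sub}
\det(M+M')\det(M\cap M')\le\det M\det M'.
\end{equation}

Fix $T\ge1$ and define
\[
\deg M=(\rk M)\log T-\log{\det}_\nu M .
\]
For $S\subseteq G$, let $\Z^S$ be the lattice of integer vectors supported in $S$. The support of a lattice is the union of the supports of its vectors.

\begin{Lemma}\label{lem:canon}
Among the sublattices of $\Z^S$ of maximum degree there is one, denoted $M(S)$, that contains all the others. It is primitive, $\deg M(S)\ge0$, and the following hold in the norm $\|\cdot\|_\nu$.
\begin{enumerate}
\item If $S\subseteq S'$, then $M(S)\subseteq M(S')$.
\item The map $S\mapsto M(S)$ commutes with translations and dilations.
\item Every rank-$r$ sublattice of $\Z^S/M(S)$ has determinant at least $T^r$.
\item Every rank-one quotient of $M(S)$ by a primitive sublattice has determinant at most $T$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
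The zero lattice has degree $0$, and only finitely many sublattices have determinant below a given bound. So the maximum exists and is nonnegative. By (\ref{eq:sub}),
\[
\deg(M+M')+\deg(M\cap M')\ge\deg M+\deg M'.
\]
Hence a sum of maximizers is a maximizer, which gives $M(S)$. Passing to $\Z^S\cap\spn M(S)$ cannot lower the degree, so $M(S)$ is primitive.

If $S\subseteq S'$, then $\deg(M(S)\cap M(S'))\le\deg M(S)$. Thus $M(S)+M(S')$ is a maximizer for $S'$, which proves 1). Uniqueness gives 2). A failure of 3) would give a larger sublattice of higher degree, and a failure of 4) a smaller one.
\end{IEEEproof}

\subsection{Lower Bound of Determinants over Prime Fields}
From here to the end of Section~\ref{sec:rec}, $q=p$ is prime. The index computation in the next proof is essentially the known computation of the $p$-rank of a Desarguesian net; cf.\ \cite{moorhouse}.

\begin{Lemma}\label{lem:det}
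Let $C$ be a set of $c$ bundles. If $1\le c\le p$, then
\[
\det(\Z^n\cap V_C)=p^{c(p+1-c)/2}.
\]
For every $0\le c\le p+1$, both $\Z^n\cap V_C$ and $\Z^n\cap(V_0\oplus V_C)$ have determinant at least $p^{c(p+1-c)/2}$.
\end{Lemma}
\begin{IEEEproof}
Let $\ell_a$ be a linear form whose level sets are the lines of $a$. The lattice $\Lambda_a=\Z^n\cap V_a$ consists of the functions $g\circ\ell_a$, where $g:\F_p\to\Z$ has sum zero. These $g$ form a lattice of rank $p-1$ and determinant $\sqrt p$, and composition with $\ell_a$ multiplies lengths by $\sqrt p$. So $\det\Lambda_a=p^{p/2}$, and $\Lambda'=\bigoplus_{a\in C}\Lambda_a$ has determinant $p^{cp/2}$.

Let $f\in\Z^n\cap V_C$. Its component in $V_a$ is obtained by averaging over the lines of $a$, so $pf\in\Lambda'$. Hence the index of $\Lambda'$ in $\Z^n\cap V_C$ is the size of the kernel of the reduction map $\Lambda'/p\Lambda'\to\F_p^G$.

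The functions $\F_p\to\F_p$ of sum zero are the polynomials of degree at most $p-2$. The kernel thus consists of the tuples $(g_a)$ of such polynomials with $\sum_a g_a(\ell_a)=0$ on $G$. As the degree is below $p$, this is a polynomial identity, and it can be checked one degree at a time. For $j<p$ the forms $\ell_a^j$ span a space of dimension $\min\{c,j+1\}$, by the Vandermonde determinant. For $c\le p$ the kernel therefore has dimension
\[
\sum_{j=0}^{p-2}\max\{c-j-1,0\}=\frac{c(c-1)}2 .
\]
This proves the formula. For $c=0$ and $c=p+1$ the determinant is at least $1$, as required. Finally, $V_0\oplus V_C$ is the orthogonal complement of the sum of the other $p+1-c$ spaces $V_a$.
\end{IEEEproof}

\begin{Proposition}\label{pro:height}
Let $p$ be prime and $1\le\nu\le p$. Every sublattice $M\subseteq\Z^n$ satisfies
\[
{\det}_\nu M\ge\nu^{(\delta/2)\rk M}.
\]
\end{Proposition}
\begin{IEEEproof}
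Take $T=\nu^{\delta/2}$. It suffices to show that $\deg M(G)\le0$. By Lemma~\ref{lem:canon}, the span of $M(G)$ is a rational subspace invariant under translations. The rational points of each $V_a$ form an irreducible representation of the translation group over $\mathbb Q$, since the $p$-th cyclotomic polynomial is irreducible. Different bundles give representations with different kernels, and $V_0$ is the trivial representation. Hence $M(G)$ equals $\Z^n\cap V_C$ or $\Z^n\cap(V_0\oplus V_C)$ for some $C$.

Put $c=|C|$ and $c_1=|C\cap\cA|$. Since $\gamma\le(p+1-c)+c_1$, we have $c\gamma\le c(p+1-c)+(p+1)c_1$. Multiplying by $(p-1)/(p+1)$ gives
\[
\delta c(p-1)\le c(p+1-c)+c_1(p-1).
\]
By (\ref{eq:spec}), Lemma~\ref{lem:det} and $\nu\le p$,
\[
{\det}_\nu(\Z^n\cap V_C)\ge p^{c(p+1-c)/2}\,\nu^{c_1(p-1)/2}\ge T^{c(p-1)}.
\]
When $V_0$ is included, the rank rises by one and the same lower bound gains the factor $(1+\gamma\nu)^{1/2}\ge T$. In both cases the degree is at most $0$.
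\end{IEEEproof}

\section{Recovery Analysis over Prime Fields}\label{sec:rec}

\subsection{Exact Recovery of General Quantized Signals}
Put $\tau_n=10(\log_2n+2)$. The reverse Minkowski theorem \cite[Th.~1.2]{rsd} implies that if $L$ has rank at most $n$ and all its sublattices have determinant at least $1$, then
\begin{equation}\label{eq:rm}
\sum_{v\in L\setminus\{0\}}e^{-\pi\tau_n^2\|v\|^2}\le\frac12 .
\end{equation}
Call a random vector $w$ \emph{$B$-subgaussian} if $\E e^{\langle w,v\rangle}\le e^{B^2\|v\|^2/2}$ for all $v$. Orthogonal projections preserve this property.

\begin{Lemma}\label{lem:dec}
Let $L$ have rank at most $n$, and suppose that every rank-$r$ sublattice has determinant at least $T^r$, where $T\ge8\tau_nB$. If $w$ is $B$-subgaussian, then $0$ is the unique point of $L$ nearest to $w$, except with probability at most $e^{-T^2/(16B^2)}$.
\end{Lemma}
\begin{IEEEproof}
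A point $v\ne0$ is at least as near as $0$ only if $\langle w,v\rangle\ge\|v\|^2/2$. Since $\|v\|\ge T$ and $64\ge16\pi$, this has probability at most
\[
e^{-\|v\|^2/(8B^2)}\le e^{-T^2/(16B^2)}\,e^{-\pi\tau_n^2\|v\|^2/T^2}.
\]
Sum over $v$ and apply (\ref{eq:rm}) to $T^{-1}L$.
\end{IEEEproof}

\begin{Theorem}\label{th:dense}
Let $q=p$ be prime and let $H$ consist of any $\gamma$ bundles. Let $x$ have independent integer entries in $[-B,B]$, with mean vector $\mu$. If
\begin{equation}\label{eq:cond}
\nu^{\delta/2}\ge8\tau_nB,
\end{equation}
then with probability at least $1-e^{-\nu^\delta/(16B^2)}$, the signal $x$ is the unique solution of
\begin{equation}\label{eq:decoder}
\min_{u\in\Z^n}\ \|u-\mu\|^2+\frac{\nu}{p}\|y-Hu\|^2 .
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Define $\Phi(u)=(u,\sqrt{\nu/p}\,Hu)$, so that $\|\Phi(u)\|=\|u\|_\nu$. Problem (\ref{eq:decoder}) asks for the point of $\Phi(\Z^n)$ nearest to
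\begin{equation}\label{eq:embed}
(\mu,\sqrt{\nu/p}\,y)=\Phi(x)+w,\qquad w=(\mu-x,\sqrt{\nu/p}\,e).
\end{equation}
The vector $w$ is $B$-subgaussian, by Hoeffding's lemma and $\nu\sigma^2/p\le B^2$. By Proposition~\ref{pro:height}, Lemma~\ref{lem:dec} applies with $T=\nu^{\delta/2}$.
\end{IEEEproof}

\begin{Remark}\label{rem:pm}
Condition (\ref{eq:cond}) reads $\delta\ge(2+o(1))\log(B\log p)/\log\nu$, and the failure probability is then $n^{-\omega(1)}$. The support and the magnitudes may be chosen adversarially, provided that the signs are independent and uniform. For example, with $\sigma\le1$, a random $\pm1$ signal on any support is recovered from $(2+o(1))\,p\log\log p/\log p$ bundles. The spark bound for the same matrix covers only supports of size $o(\sqrt n)$.
\end{Remark}

\begin{Remark}
In \cite{xia}, cyclic structure is valued for its convenience in hardware. Here translation symmetry is the source of the guarantee itself. It reduces a statement about all sublattices to the explicit ones of Lemma~\ref{lem:det}.
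\end{Remark}

\subsection{Canonical Sublattices on Random Supports}
Theorem~\ref{th:dense} gains nothing from sparsity. To improve it we must study $\Z^S$ for a random set $S$, and this lattice has no symmetry. We use the symmetry of its distribution instead. A set is \emph{$\varepsilon$-random} if it contains each point independently with probability $\varepsilon$.

\begin{Lemma}\label{lem:sharp}
Let $p\ge3$. Let $F$ be a nontrivial increasing family of subsets of $G\setminus\{o\}$ that is invariant under dilations, and let $g(\varepsilon)$ be the probability that an $\varepsilon$-random set belongs to $F$. There is an absolute constant $c_0>0$ such that, for $0<\varepsilon<\varepsilon'<1$,
\[
\frac{g(\varepsilon')}{1-g(\varepsilon')}\ge p^{c_0(\varepsilon'-\varepsilon)}\frac{g(\varepsilon)}{1-g(\varepsilon)} .
\]
\end{Lemma}
\begin{IEEEproof}
Let $I_j$ be the probability that the point $j$ is pivotal for $F$. Russo's formula gives $g'=\sum_jI_j$. Talagrand \cite{tal} proved that $g'\ge c\,g(1-g)\log(1/\max_jI_j)$ for an absolute $c>0$. Every dilation orbit has $p-1$ points, so $I_j\le g'/(p-1)$. Thus either $g'\ge\sqrt{p-1}$ or $\max_jI_j\le(p-1)^{-1/2}$. In both cases $g'\ge c_0\,g(1-g)\log p$, and integration gives the claim.
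\end{IEEEproof}

For an $\varepsilon$-random $S\subseteq G\setminus\{o\}$, define
\[
f(\varepsilon)=\Pr\{o\in\supp M(S\cup\{o\})\}.
\]
By Lemma~\ref{lem:canon}, this event is increasing and invariant under dilations.

\begin{Proposition}\label{pro:random}
Fix $\beta>0$ and $\varepsilon\in(0,1)$ with $\varepsilon/(1-\varepsilon)<\beta$. Let $p\to\infty$ through primes, and suppose that
\[
T\to\infty,\qquad \log T=o(\log\nu),\qquad \frac\delta2\log\nu\ge\beta\log T .
\]
Then there is $c>0$ such that $f(\varepsilon)\le p^{-c}$ for all large $p$.
\end{Proposition}

The idea is as follows. If $f(\varepsilon)$ is not small, then one fixed multiple of almost every column of $H$ can be cancelled cheaply by the columns in $S$. Eliminating the coordinates in $S$ leaves a lattice that violates Proposition~\ref{pro:height}.

\begin{IEEEproof}
It suffices to prove that $f(\varepsilon)\to0$ for every such $\varepsilon$. Indeed, this can then be applied at a slightly larger density and combined with Lemma~\ref{lem:sharp}. Suppose instead that $f(\varepsilon)\ge f_0>0$ along a subsequence. Fix $\varepsilon<\varepsilon_1<\varepsilon_2<1$ with $\varepsilon_2/(1-\varepsilon_2)<\beta$.

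\emph{Step 1: a short vector through the origin.} Put $K=\rk M(S\cup\{o\})-\rk M(S)\ge0$. By Russo's formula and translation invariance, $n\E K$ is the derivative, with respect to the density, of the expected rank of $M(\cdot)$ on a random subset of $G$. This rank lies in $[0,n]$. So at some density $\varepsilon'\in[\varepsilon,\varepsilon_1]$ we have $\E K\le1/(\varepsilon_1-\varepsilon)$. Set $K_0=2/(f_0(\varepsilon_1-\varepsilon))$. By Markov's inequality, at density $\varepsilon'$ the event
\[
o\in\supp M(S\cup\{o\})\quad\text{and}\quad K\le K_0
\]
has probability at least $f_0/2$.

On this event consider $Q=M(S\cup\{o\})/M(S)$, a lattice of rank $K\ge1$ in the norm $\|\cdot\|_\nu$. A primitive vector $z$ of the dual lattice $Q^*$ defines a rank-one quotient of determinant $1/\|z\|$. By part 4) of Lemma~\ref{lem:canon}, every nonzero vector of $Q^*$ has length at least $1/T$. Banaszczyk's transference theorem \cite{ban} states that the last successive minimum of a rank-$K$ lattice, multiplied by the first minimum of its dual, is at most $K$. So $Q$ contains $K$ independent vectors of length at most $K_0T$.

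The coordinate at $o$ is a nonzero linear function on $Q$, so it does not vanish on all of them. Hence, for some integer $t\ge1$, the following event occurs:
\[
F_t:\quad\text{some }v\in\Z^{S\cup\{o\}}\text{ has }v_o=t\text{ and }\operatorname{dist}_\nu(v,\spn M(S))\le K_0T .
\]
The distance is at least $|v_o|$, so $t\le K_0T$.

\emph{Step 2: one multiple for almost all points.} By the pigeonhole principle, there is a fixed $t\le K_0T$ for which $F_t$ has probability at least $f_0/(2K_0T)=p^{-o(1)}$ at density $\varepsilon'$. The event $F_t$ is increasing and invariant under dilations. By Lemma~\ref{lem:sharp}, its probability at density $\varepsilon_2$ tends to $1$.

Write $\mathbf 1_i$ for the unit vector at the point $i$. Translating $F_t$ to every point, we find disjoint sets $S,R\subseteq G$ with
\[
|S|=(\varepsilon_2+o(1))n,\qquad |R|=(1-\varepsilon_2+o(1))n,
\]
and vectors $w^{(i)}\in\Z^S$ for $i\in R$, such that
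\begin{equation}\label{eq:absorb}
\operatorname{dist}_\nu\big(w^{(i)}+t\mathbf 1_i,\ \spn M(S)\big)\le K_0T .
\end{equation}
For $i\in S$ put $w^{(i)}=-t\mathbf 1_i$.

\emph{Step 3: elimination of $S$.} Give $\Z^S\oplus\Z^n$ the Euclidean norm
\[
\|(w,\lambda)\|_*^2=\frac1{T^2}\Big(\|w\|^2+\frac\nu p\|H(w+t\lambda)\|^2\Big)+\|\lambda\|^2 .
\]
Let $M'$ be generated by $M(S)\oplus0$ and the vectors $(w^{(i)},\mathbf 1_i)$ for $i\in S\cup R$. Its rank is $\rk M(S)+|S|+|R|$. Since $\deg M(S)\ge0$, we have $\det_*(M(S)\oplus0)\le1$. Each additional generator lies within distance $(K_0^2+1)^{1/2}$ of the span of $M(S)\oplus0$. For $i\in R$ this follows from (\ref{eq:absorb}), and for $i\in S$ from $t\le K_0T$. Hence
\[
{\det}_*M'\le(K_0^2+1)^{n/2}.
\]

Let $M''=M'\cap(0\oplus\Z^n)$, so that $\rk M''\ge|R|$. The map $(w,\lambda)\mapsto w/T$ does not increase lengths, and it embeds $M'/M''$ in $T^{-1}\Z^S$ with the standard norm. Therefore $\det_*(M'/M'')\ge T^{-|S|}$, and
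\begin{equation}\label{eq:upper}
{\det}_*M''\le(K_0^2+1)^{n/2}\,T^{|S|}.
\end{equation}
On the other hand, $\|(0,\lambda)\|_*\ge\|\lambda\|_{\nu'}$ with $\nu'=\nu/T^2$, and $1\le\nu'\le p$ for large $p$. Proposition~\ref{pro:height} gives $\det_*M''\ge(\nu')^{\delta|R|/2}$. Comparing this with (\ref{eq:upper}) and using $\log\nu'=(1-o(1))\log\nu$, we obtain
\[
(1-\varepsilon_2-o(1))\,\beta\log T\le(\varepsilon_2+o(1))\log T+O(1).
\]
Since $T\to\infty$, this contradicts the choice of $\varepsilon_2$.
\end{IEEEproof}

\subsection{Recovery of Sparse Quantized Signals}
\begin{Theorem}\label{th:sparse}
Fix $\varepsilon\in(0,1)$ and $\eta>0$, and let $q=p\to\infty$ through primes. Let the entries of $x$ be i.i.d., with a symmetric law on the integers in $[-B,B]$ such that
\[
\Pr\{x_i\ne0\}\le\varepsilon,\qquad \max_{a\ne0}\Pr\{x_i=a\}\to0 .
\]
Suppose that $\log(B\log p)=o(\log\nu)$ and
\begin{equation}\label{eq:sparsecond}
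\delta\ge(2+\eta)\,\frac{\varepsilon}{1-\varepsilon}\cdot\frac{\log(B\log p)}{\log\nu}.
\end{equation}
Then, for any choice of bundles, the entrywise maximum a posteriori decoder makes $o(n)$ errors in expectation. The decoder is not given the support.
\end{Theorem}
\begin{IEEEproof}
Keep $H$, $\sigma$ and $\nu$ fixed. Call a sequence of signal laws \emph{admissible} if it satisfies the hypotheses for some fixed $\varepsilon,\eta$ and some bound $B$ with $B^2\ge\nu\sigma^2/p$. Each step below holds for all admissible laws. Let $\alpha>0$, with $\alpha\to0$, bound the probability of each nonzero value. Write $\Ent$ for entropy, $\MI$ for mutual information, and $S=\supp x$.

\emph{Step 1: known support.} Take $T=8\tau_nB$. Given $S$, the vector $w$ in (\ref{eq:embed}), with $\mu=0$, is $B$-subgaussian. Project (\ref{eq:embed}) orthogonally to $\Phi(M(S))$. By part 3) of Lemma~\ref{lem:canon} and Lemma~\ref{lem:dec}, the pair $(y,S)$ determines $x$ modulo $M(S)$, except with probability $n^{-\omega(1)}$. In particular it determines all entries outside $\supp M(S)$. Proposition~\ref{pro:random} gives $\E|\supp M(S)|\le nf(\varepsilon)\le np^{-c}$. Since $\log(2B+1)=O(\log p)$, Fano's inequality yields
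\begin{equation}\label{eq:known}
\Ent(x\mid y,S)=o(n),\qquad\text{and hence}\qquad \Ent(x\mid y)=O(n).
\end{equation}

\emph{Step 2: a probe.} Put $B'=B\lceil\log\log p\rceil$. Let $U$ be uniform on the integers in $[-B',B']$ and independent of $(x,e)$. Define
\[
V=x_o+U,\qquad W=y+UH\mathbf 1_o,\qquad \Delta=\MI(U;V\mid W).
\]
A decoder can generate $U$ and $W$ by itself. The variables $(x_o,U)\to V\to W$ form a Markov chain, so $\Delta=\Ent(U\mid W)-\Ent(U\mid V)$.

Now add probes at many points. Let $Z_i=\xi_iU_i$, where the $U_i$ are copies of $U$, the $\xi_i$ are Bernoulli with parameter $\theta$, and all are independent. Put $x^+=x+Z$ and $y^+=y+HZ$. For a small fixed $\theta>0$ the law of $x^+$ is admissible, with parameters $\varepsilon+\theta$, $\eta/2$ and $B+B'$. By the chain rule and translation invariance,
\begin{align}
\Ent(x^+\mid y^+)&\ge\MI(Z;x^+\mid y^+,\xi)=\Ent(Z\mid y^+,\xi)-\Ent(Z\mid x^+,\xi)\nonumber\\
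&\ge\sum_i\Ent\big(Z_i\mid y^+,\xi,(Z_j)_{j\ne i}\big)-\theta n\,\Ent(U\mid V)=\theta n\Delta .\label{eq:probe}
\end{align}

We also need the following estimate. Let $\cL$ be a set of at most $\ell$ integers computed from $W$ and independent randomness. Given $V$, it is independent of $U$. For $u\ne v$ we have $\Pr\{U=u,V=v\}\le\alpha/(2B'+1)$, and $V$ takes at most $2(2B'+1)$ values. Therefore
\begin{equation}\label{eq:list}
\Pr\{U\ne V,\ U\in\cL\}\le2\ell\alpha .
\end{equation}

\emph{Step 3: finding the support.} Applying (\ref{eq:known}) to $x^+$ in (\ref{eq:probe}) gives $\Delta=O(1)$. Conditioning on whether $x_o=0$ changes a mutual information by at most $\log2$, and $U=V$ when $x_o=0$. Hence
\[
(1-\varepsilon)\,\Ent(U\mid W,\,x_o=0)\le\Delta+\log2=O(1).
\]
Let $\cL$ be the set of $u$ with $\Pr\{U=u\mid W,\,x_o=0\}\ge\sqrt\alpha$, and declare that $x_o=0$ exactly when $U\in\cL$. By Markov's inequality,
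\[
\Pr\{U\notin\cL\mid x_o=0\}=O(1/\log(1/\alpha)).
\]
By (\ref{eq:list}), $\Pr\{x_o\ne0,\ U\in\cL\}\le2\sqrt\alpha$. So the test errs with probability $o(1)$, and the same holds at every point. As $U$ is independent of $(x,y)$, Fano's inequality gives $\Ent(S\mid y)=o(n)$. Together with (\ref{eq:known}),
\begin{equation}\label{eq:small}
\Ent(x\mid y)=o(n).
\end{equation}

\emph{Step 4: finding the values.} Applying (\ref{eq:small}) to $x^+$ in (\ref{eq:probe}) now gives $\Delta\to0$. Draw $V'$ from the conditional law of $V$ given $W$, using fresh randomness. By Pinsker's inequality, the law of $(U,V,V')$ is within total variation $o(1)$ of the law in which all three are conditionally independent given $W$. The latter is symmetric in $V$ and $V'$. By (\ref{eq:list}) with $\cL=\{V'\}$,
\[
\Pr\{U=V\ne V'\}\le\Pr\{U=V'\ne V\}+o(1)\le2\alpha+o(1).
\]
Thus $\Pr\{V'\ne V\mid x_o=0\}\to0$.

For every $|a|\le B$, the laws of $a+U$ and $U$ differ by at most $B/(2B'+1)=o(1)$ in total variation. Moreover, the channel from $V$ to $V'$ does not depend on $x_o$. It follows that $\Pr\{V'\ne V\}\to0$, so the estimate $V'-U$ equals $x_o$ with probability $1-o(1)$. The maximum a posteriori decoder does at least as well, and translation invariance completes the proof.
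\end{IEEEproof}

\begin{Remark}
Taking $\gamma$ as small as (\ref{eq:sparsecond}) allows gives $m=o(n)$, while the signal may have about $\varepsilon n$ nonzero entries. The columns on the support are then far from linearly independent. Recovery comes from the arithmetic of the plane.
\end{Remark}

\section{Lower Bounds on the Number of Measurements}\label{sec:conv}

\subsection{Lower Bound for General Matrices}
The first bound is the standard capacity argument; cf.\ \cite{sbb}. Note that $\|H\|_F^2=mq$.

\begin{Proposition}\label{pro:cap}
Fix $\varepsilon\in(0,1]$ and let $B\to\infty$. Let $x$ have i.i.d.\ symmetric integer entries in $[-B,B]$, each of entropy at least $\varepsilon\log B$. Let $A$ be a real $m\times n$ matrix with $\|A\|_F^2\le mq$. If some decoder for (\ref{eq:model}) makes $o(n)$ errors in expectation, then
\[
m\log(1+\SNR)\ge(2-o(1))\,\varepsilon n\log B .
\]
If $A$ is binary, the same holds with $18qB^2$ in place of $1+\SNR$.
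\end{Proposition}
\begin{IEEEproof}
Fano's inequality, applied to each entry, gives $\MI(x;y)\ge(\varepsilon-o(1))n\log B$. The entries of $Ax$ have average variance at most $qB^2$, so $\MI(x;y)\le\frac m2\log(1+\SNR)$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. For binary $A$, concavity therefore gives $\MI(x;y)\le\Ent(Ax)\le\frac m2\log(18qB^2)$.
\end{IEEEproof}

\subsection{Lower Bounds for Finite Geometry Matrices}
\begin{Theorem}\label{th:arith}
Let $H$ consist of any $\gamma\le q$ bundles, let $r=\gamma(q-1)+1$, and let $\Lambda=\Z^n\cap\ker H$. If $x$ is uniform on the integer points of $[-B,B]^n$, then even without noise every decoder recovers $x$ with probability at most
\begin{equation}\label{eq:count}
2^{n/2}\,(2B+1)^{-(1-\delta)(n-1)}\det\Lambda .
\end{equation}
If $q$ is prime, then $\det\Lambda=q^{\gamma(q+1-\gamma)/2}$. If $q=2^s$, then
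\begin{equation}\label{eq:two}
\log_2\det\Lambda\le r\sqrt{s\log(en/r)}\le n\sqrt s .
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Let $P$ be the orthogonal projection onto the row space $V_0\oplus V_{\cA}$. The lattice $P\Z^n=\Z^n/\Lambda$ has determinant $1/\det\Lambda$. Its translates of the zonotope $P[0,1]^n$ cover the row space, so this zonotope contains a fundamental domain $D$. The volume of the zonotope is the sum of the absolute values of the $r\times r$ minors of $P$, written in an orthonormal basis of the row space. By the Cauchy--Binet formula and the Cauchy--Schwarz inequality, this is at most $\binom nr^{1/2}\le2^{n/2}$.

The distinct sets $Px+D$ are disjoint and lie in $P[-B,B+1]^n$. So $Hx$ takes at most $2^{n/2}(2B+1)^r\det\Lambda$ values. Dividing by $(2B+1)^n$ and using $n-r=(1-\delta)(n-1)$ proves (\ref{eq:count}). The prime case of the determinant is Lemma~\ref{lem:det}.

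Let $q=2^s$ and identify $G$ with $\F_2^{2s}$. The row space is spanned by $r$ characters of $G$, that is, by $r$ columns of the orthogonal matrix
\[
O=2^{-s}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2s}.
\]
We have
\[
\begin{pmatrix}1&1\\1&-1\end{pmatrix}
=\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&0\\0&-2\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
So, up to unimodular factors on both sides, $O$ is diagonal with entries $2^{|u|-s}$, where $|u|$ is the Hamming weight of $u\in\F_2^{2s}$. With $\Gamma=O\Z^n$, the group $\Gamma/(\Gamma\cap\Z^n)$ is therefore a direct sum of cyclic groups of orders $2^{\max\{s-|u|,0\}}$.

The $r$ columns generate a lattice $\Gamma'\subseteq\Gamma$ of determinant $1$. The integer points of the row space form a lattice of determinant $\det\Lambda$ that contains $\Gamma'\cap\Z^n$. Hence $\det\Lambda\le[\Gamma':\Gamma'\cap\Z^n]$. This index is the order of a subgroup of $\Gamma/(\Gamma\cap\Z^n)$ with $r$ generators, so it is at most the product of the $r$ largest cyclic orders. Thus
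\[
\log_2\det\Lambda\le\max_{|J|\le r}\ \sum_{u\in J}(s-|u|).
\]
For uniform $u$ we have $\E e^{z(s-|u|)}\le e^{z^2s/4}$. By Jensen's inequality and optimization over $z$, the average of $s-|u|$ over a nonempty set $J$ is at most $\sqrt{s\log(n/|J|)}$. The function $j\sqrt{\log(en/j)}$ increases on $(0,n]$, and (\ref{eq:two}) follows.
\end{IEEEproof}

\begin{Remark}\label{rem:two}
For $q=2^s$, exact recovery with probability bounded away from zero requires $(1-\delta)\log B=O(\sqrt{\log q})$. For example, let $\log B$ be of order $(\log q)^{3/4}$. A prime plane then needs a vanishing fraction of its bundles, while a plane of order $2^s$ needs almost all of them. The two cases differ already for $B=1$. There (\ref{eq:count}) and (\ref{eq:two}) force $\delta=\Omega(1/\sqrt{\log q\log\log q})$, whereas $\delta=O(\log\log q/\log q)$ suffices for primes.
\end{Remark}

\begin{Corollary}\label{cor:sharp}
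Fix $\eta\in(0,1)$. Let $q\to\infty$ through primes with $\log B/\log\log q\to\infty$, and put $\delta^*=2\log B/\log\nu$. The following hold for every choice of bundles.
\begin{enumerate}
\item Let $x$ be uniform on the integer points of $[-B,B]^n$. Exact recovery with probability tending to $1$ is possible if $\delta\ge(1+\eta)\delta^*$, and impossible if $\delta\le(1-\eta)\min\{\delta^*,1\}$.
\item Fix $\varepsilon\in(0,1)$ and assume $\log B=o(\log\nu)$. Let the entries be independently zero with probability $1-\varepsilon$, and otherwise uniform on $\{\pm1,\ldots,\pm B\}$. Recovery with $o(n)$ expected errors is possible if $\delta\ge(1+\eta)\varepsilon\delta^*/(1-\varepsilon)$, and impossible if $\delta\le(1-\eta)\varepsilon\delta^*$.
\end{enumerate}
If $\SNR\le q$, both impossibility statements hold for every real matrix of the same size and Frobenius norm as $H$.
\end{Corollary}
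\begin{IEEEproof}
Here $\log(B\log q)=(1+o(1))\log B$, so the positive statements are Theorems~\ref{th:dense} and~\ref{th:sparse}. If $\SNR\le q$, the negative ones follow from Proposition~\ref{pro:cap}, since $\log(1+\SNR)\le\log\nu+\log2$.

Now let $\nu=q$. In case 2) use the binary part of Proposition~\ref{pro:cap}, noting that $\log(18qB^2)=(1+o(1))\log q$. In case 1), the lattice $\Lambda$ has rank $(1-\delta)(n-1)\ge\eta(n-1)$, and
\[
(\det\Lambda)^{1/\rk\Lambda}=q^{\gamma/(2(q-1))}=O(q^{\delta/2})=O(B^{1-\eta}).
\]
So (\ref{eq:count}) tends to zero.
\end{IEEEproof}

Table~\ref{tab} collects the bounds for uniform amplitudes. Its second row refers to $o(n)$ wrong entries, and the other rows to exact recovery.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Bounds on $m/n$, up to Factors $1+o(1)$, with $\delta^*=2\log B/\log\nu$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
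\hline
$q$ & signal & parameter constraints & necessary & sufficient\\
\hline\hline
prime & dense & $\log B\gg\log\log q$, $\limsup\delta^*<1$ & $\delta^*$ & $\delta^*$\\
\hline
prime & density $\varepsilon$ & $\log\log q\ll\log B\ll\log\nu$ & $\varepsilon\delta^*$ & $\varepsilon\delta^*/(1-\varepsilon)$\\
\hline
prime & dense & $B=1$, $\sigma\le1$ & $\Omega(1/\log q)$ & $2\log\log q/\log q$\\
\hline
$2^s$ & dense & $B=1$ & $\Omega(1/\sqrt{\log q\log\log q})$ & not determined\\
\hline
$2^s$ & dense & $\log B\gg\sqrt{\log q}$ & $1$ & not determined\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Discussions}\label{sec:concl}
The experiments of \cite{xia} suggest that finite geometry matrices are as good as Gaussian ones. For ideal recovery of finely quantized uniform signals with $\SNR\le q$, we have proved this over prime fields, for every choice of bundles. For the sparse signals of Corollary~\ref{cor:sharp} it holds up to the factor $1/(1-\varepsilon)$. In characteristic two it is false for dense signals, although neither coherence nor singular values reveal the difference. The deciding quantity is the determinant of the lattice of integer null vectors.

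The results have three limitations. First, the decoders are not known to run in polynomial time, and the constant in (\ref{eq:cond}) is too large to be useful at the sizes simulated in \cite{xia}. Second, for bounded $B$ the upper and lower bounds differ by a factor of order $\log\log q$, which comes from $\tau_n$ in (\ref{eq:rm}). Third, Theorem~\ref{th:sparse} assumes a fixed density and diffuse amplitudes, and it allows $o(n)$ wrong entries. We do not know whether its factor $1/(1-\varepsilon)$ can be removed.

\end{document}
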